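# One Missing Seed Makes the Null Leaves of Discriminative Random Walks Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimura's information geometry of Discriminative Random Walks groups together edge weightings with the same hitting-time laws and describes the groups as affine leaves. We determine how far such a description can go. If the law is known from every starting vertex, or seed, the groups are convex in the weights, and fitting weights to laws is a linear program. If one seed is withheld, every compact real algebraic set occurs, and fitting is complete for the existential theory of the reals. The compact leaves of the Fisher null foliation are then exactly the closed connected stably parallelizable manifolds. The same three conclusions hold for a single seed on graphs of bounded degree. Withholding one vertex of degree two already makes fitting NP-complete. All constructions use undirected loopless graphs, one labelled vertex, and an independent weight on every edge.

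## 1 Introduction

Weighted graphs are often studied through the walks that run on them. In node classification, a Discriminative Random Walk (DRW) scores a vertex by the walks that leave a class and return to it [5]. In survival analysis and gene transcription, one records how long a hidden chain takes to reach an observable state [12]. Both settings raise the question of which edge weights a hitting-time law determines.

Kimura [8] approaches this question through information geometry. Each transient vertex, used as a seed, contributes a Fisher form on the parameters of a log-linear edge model. The directions that are null for all seeds are said to integrate to affine leaves, and DRW betweenness is treated as a function on the quotient.

Earlier work on such inverse problems mostly identifies tractable cases. A Jacobi matrix is determined by its spectral measure [3], and a critical circular planar network by its boundary response [6]. Boyer, Garzella and Guevara Vasquez [4] study generic solvability on general graphs. Radulescu et al. [12] solve the hitting-time equations symbolically and exhibit models whose solution is unique up to a finite symmetry.

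In the other direction, Mnëv's universality theorem [10] has an analogue for nonnegative matrix factorizations, due to Shitov [14]. The theory of the reals also governs reachability in Markov chains whose transitions share parameters [7], and it gives an upper bound for identifiability of hidden Markov models [15]. We know of no published universality or hardness theorem for hitting-time laws on a prescribed undirected graph with free weights.

We prove such theorems and locate the point at which the affine picture breaks down. The *defect* of a seed set is the number of free transition probabilities at the transient vertices that are not seeds. Our contributions are as follows.

- **Universality with one missing seed.** At defect zero, the weightings with given laws form a convex set. With one seed missing, they can form any compact real algebraic set, and the betweenness scores of chosen vertices trace out that set (Theorem 5).
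- **Universality with one seed.** The same sets arise from a single law on graphs of bounded degree (Theorem 5).
- **Classification of compact null leaves.** In both regimes, a closed connected manifold is a null leaf if and only if it is stably parallelizable (Corollary 6).
- **A sharp complexity threshold.** Fitting is polynomial at defect zero, NP-complete under every fixed positive bound on the defect, and $\exists\mathbb R$-complete in general. Detecting a second solution is $\exists\mathbb R$-complete even where the Fisher information is nonsingular (Theorem 7).

The main tool is a long odd cycle with marked vertices at pairwise distinct distances. Extra vertices attached to the marks define a Gram matrix. We show that one hitting-time law forces the off-diagonal entries of this matrix, among *all* positive weightings of the graph. We then encode polynomial equations in factorizations of the matrix, following the general strategy of [10, 14].

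**Paper organization.** Section 2 fixes the model. Section 3 computes the law of the marked cycle and relates it to factorizations. Section 4 states the main results, Section 5 gives two examples, and Section 6 discusses scope. The longer proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notation

Let $G=(V,E)$ be a finite simple connected graph with one labelled vertex $o$, and put $S=V\setminus\{o\}$. Weights $w\in\mathbb R_{>0}^E$ define degrees $d_i=\sum_jw_{ij}$ and transitions $P_{ij}=w_{ij}/d_i$. This is the log-linear model of [8] with one parameter $\theta_e=\log w_e$ per edge. To remove the common scale, fix $q\in S$ and work on
$$\mathcal W=\{w\in\mathbb R_{>0}^E:d_q=1\}.$$

Let $p_w(t\mid i)$ be the probability that the walk from $i$ first visits $o$ at time $t$. Thus $p_w(t\mid o)=\mathbf 1\{t=0\}$. For $i\in S$ we have $p_w(0\mid i)=0$ and
$$d_i\,p_w(t+1\mid i)=\sum_jw_{ij}\,p_w(t\mid j).\tag{1}$$
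The generating function of each law is a ratio of polynomials of degree at most $|S|$. Hence two laws agree if they agree for $t\le2|S|$. Likewise, a directional derivative of a law vanishes if it vanishes for $t\le2|S|$.

### 2.2 Seeds, null leaves and betweenness

We now define the sets whose shape we study.

**Definition 1 (Fibre and defect).** Let $Q\subseteq S$ be a set of seeds. The *fibre* of a family of laws $(p(\cdot\mid i))_{i\in Q}$ is the set of $w\in\mathcal W$ that produce them. The *defect* of $Q$ is
$$k=\sum_{v\in S\setminus Q}(\deg v-1),$$
where $\deg v$ is the number of neighbours of $v$.

The Fisher form on tangent vectors $\xi$ of $\mathcal W$ is
$$F_Q(w)[\xi]=\sum_{i\in Q}\ \sum_{t:\,p_w(t\mid i)>0}\frac{(\partial_\xi p_w(t\mid i))^2}{p_w(t\mid i)}.$$
We work from this definition. The rank-one formula for a single seed stated in [8] does not hold in general (see Section 5), and we do not use it.

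The kernel of $F_Q$ equals that of $D\Psi$, where $\Psi(w)=(p_w(t\mid i))_{i\in Q,\,t\le2|S|}$. An open set on which $F_Q$ has constant rank is therefore foliated by the connected components of its intersections with the fibres. We call these components *null leaves*.

**Definition 2 (Betweenness, after [5]).** Start the walk at $o$ and stop it at its first return. The betweenness $\beta_L(h)$ of $h\in S$ is the expected number of visits to $h$, given that the return takes at most $L$ steps.

Reversing the part of the walk before a visit to $h$ gives
$$\beta_L(h)=\frac{d_h\sum_{s+t\le L}p_w(s\mid h)\,p_w(t\mid h)}{\sum_iw_{oi}\sum_{t<L}p_w(t\mid i)}.\tag{2}$$

### 2.3 Polynomial systems

A *system* is a finite list of polynomial equations in positive unknowns. Its *excess* is the number of unknowns minus the number of equations. Its *nullity* at a solution is the dimension of the kernel of its Jacobian. We use two operations on systems.

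1. Adjoin unknowns $y$ and equally many equations $g(x,y)=0$, where every old solution $x$ extends to exactly one positive $y$ and $\partial g/\partial y$ is invertible there.
2. Add to one equation polynomial multiples of the others, as in a substitution.

Both preserve the excess and give a bijection of solutions that preserves nullity. Two sets are *isomorphic* if there are mutually inverse rational maps between them whose denominators do not vanish on the sets.

The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to real solvability of integer polynomial equations and inequalities. We use the following result [1, Theorem 7]. It is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a common solution with all variables in $[1/2,2]$.

## 3 Hitting-Time Law of a Marked Odd Cycle

This section builds graphs whose fibres are sets of matrix factorizations.

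### 3.1 The graph and its law

Choose *marks* $2\le\mu_1<\dots<\mu_\nu\le n-2$ whose positive differences are all distinct and at least two. One choice is $\mu_a=2\nu a^2+a$ and $n=\mu_\nu+2$. Indeed, for $a>c$ the difference $\mu_a-\mu_c$ determines $a-c$ by reduction modulo $2\nu$, and then determines $a+c$.

A *pattern* is a nonempty family $(I_h)_{h\in H}$ of nonempty subsets of $\{1,\dots,\nu\}$. Its *marked odd cycle* consists of the cycle
$$o,\ 0,\ s_1,\ 1,\ s_2,\ \dots,\ s_n,\ n,\ s_{n+1},\ o$$
and one further vertex for each $h\in H$, joined to the vertices $\mu_a$ with $a\in I_h$. We call $0,\dots,n$ *sites* and the other vertices of $S$ *links*. We take $q=0$.

Put $\sigma_i=\sqrt{d_i}$, $r_i=w_{io}/\sigma_i$ and $N_{ij}=w_{ij}/(\sigma_i\sigma_j)$ for $i,j\in S$. The matrix $N$ is similar to the transient block of $P$, and
$$p_w(t+1\mid i)=(N^tr)_i/\sigma_i.$$
Every edge inside $S$ joins a site to a link, so
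$$N=\frac13\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},\qquad\|B\|<3.$$
Set
$$A=BB^\top,\qquad Z=(I-A/9)^{-1},\qquad\kappa_0=r_0,\qquad\kappa_1=\tfrac13B_{n,s_{n+1}}r_{s_{n+1}}.$$
For every site $i$ we obtain
$$p_w(2t+1\mid i)=\frac{\kappa_0(A^t)_{i0}}{9^t\sigma_i},\qquad p_w(2t+2\mid i)=\frac{\kappa_1(A^t)_{in}}{9^t\sigma_i}.\tag{3}$$
Let $\omega$ be the probability that the hitting time from $0$ is odd. Summing (3) gives
$$\kappa_0=\frac{\omega}{Z_{00}},\qquad\kappa_1=\frac{1-\omega}{Z_{0n}},\qquad\sigma_i=\kappa_0Z_{i0}+\kappa_1Z_{in}.\tag{4}$$
So the laws at the sites depend only on $(A,\omega)$.

The pair $(B,\omega)$ is a global smooth coordinate system on $\mathcal W$. It ranges over all $\omega\in(0,1)$ and all nonnegative $B$ with the required support and $\|B\|<3$. To invert it, define $r$ through (4), put $\sigma=(I-N)^{-1}r$, and set
$$w_{ij}=\sigma_iN_{ij}\sigma_j,\qquad w_{io}=\sigma_ir_i.\tag{5}$$
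Then $\sigma>0$, $\sigma_0=1$ and $d_i=\sigma_i^2$.

### 3.2 Global rigidity

We next show that the law at site $0$ can force the whole matrix $A$.

Let $\Gamma$ be the path $0,1,\dots,n$ with a chord between every two marks. Let $\mathcal M$ be the space of symmetric matrices supported on the diagonal and the edges of $\Gamma$. Every matrix $A$ above is a nonnegative element of $\mathcal M$. Let $A_0$ be tridiagonal, with diagonal entries $2$ and adjacent entries $1$. Define
$$\Phi(A,\kappa)=\bigl((A^t)_{00},\ \kappa(A^t)_{0n}\bigr)_{0\le t\le2n+1},\qquad(A,\kappa)\in\mathcal M\times\mathbb R.$$

**Lemma 1.** *There is an absolute constant $C$ such that the following holds whenever $A_*\in\mathcal M$ and $\|A_*-A_0\|\le2^{-n^C}$.*

*(i) The vectors $A_*^te_0$, $t\ge0$, span $\mathbb R^{n+1}$.*

*(ii) Let $A\in\mathcal M$ be entrywise nonnegative and let $\kappa>0$. If $(A^t)_{00}=(A_*^t)_{00}$ and $\kappa(A^t)_{0n}=(A_*^t)_{0n}$ for all $t$, then $A=A_*$ and $\kappa=1$.*

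*(iii) The differential $D\Phi(A_*,1)$ is injective.*

Part (ii) does not assume that $A$ is close to $A_0$. This is what allows every edge weight to remain free.

### 3.3 From factorizations to fibres

Fix a pattern. A position $(a,c)$ is *covered* if $a,c\in I_h$ for some $h$. Let $W$ be a symmetric nonnegative $\nu\times\nu$ matrix that vanishes at uncovered positions. Below, $Y$ is a nonnegative matrix whose column $h$ has support exactly $I_h$.

- A *type I system* has the positive entries of $Y$ as unknowns. It has one equation $(YY^\top)_{ac}=W_{ac}$ for each covered position with $a<c$. The diagonal of $W$ is taken to be zero.
- A *type II system* has a distinguished $v\in H$ and a fixed vector $u_h\ge0$ with support $I_h$ for each $h\ne v$. The columns of $Y$ are $b$ and $\sqrt{\tau_h}\,u_h$. The unknowns are the entries of $b$ on $I_v$ and the scalars $\tau_h$. The equations are the covered entries, with $a\le c$, of
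$$bb^\top+\sum_{h\ne v}\tau_hu_hu_h^\top=W.$$

**Proposition 2.** *Take either a type I system with bounded solution set and $Q=\{0\}$, or a type II system and $Q=S\setminus\{v\}$. There are $\delta>0$ and probability laws $(p(\cdot\mid i))_{i\in Q}$ with the following properties on the marked odd cycle.*

*(i) The formula $Y_{ah}=B_{\mu_a,h}/\sqrt\delta$ is a bijection from the fibre onto the solution set. On the fibre, $w$ and the products $Y_{ah}Y_{ch}$ are rational functions of each other.*

*(ii) At each point of the fibre, $\dim\ker F_Q$ equals the nullity of the system.*

*(iii) Throughout $\mathcal W$, $\dim\ker F_Q$ is at least the excess of the system.*

*The generating functions of the laws have numerators and denominators of degree at most $|S|$. For rational data, including a bound on the solutions in type I, the laws can be computed in polynomial time. So can $w$, given rational values of the products.*

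These two kinds of system are expressive. A *product system* has positive scalar unknowns $z$ and positive vector unknowns $b^1,b^2,\dots$. Each equation is a nonconstant linear equation in the scalars and in products of two entries of the same vector.

**Lemma 3.** *Consider a product system with bounded solution set.*

*(i) If it has one vector $b$, it can be converted to a type II system with $|I_v|=\dim b$, in which each original scalar is one of the $\tau_h$.*

*(ii) If its solution set is compact and no square of an entry occurs, it can be converted to a type I system with bounded solution set. Suppose also that vector lengths, terms per equation and occurrences per unknown are bounded by a constant. Then so is the number of positive entries in each row and column of $Y$.*

*Both conversions preserve the excess and give a bijection of solutions that preserves nullity. The products $Y_{ah}Y_{ch}$ are rational in the original unknowns, and the original scalars are rational in these products.*

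Together, these statements transfer product systems to hitting-time fibres, including their first-order structure.

## 4 Geometric Structure of the Fibres

We first record what is true when all seeds are present, and then show what happens when one is removed.

### 4.1 Convexity at defect zero

Let $\pi(w)\in\mathbb R^k$ list the transition probabilities out of $S\setminus Q$, omitting one at each vertex. Given $\pi$ and the laws at the seeds, recursion (1) determines the other laws by induction on $t$. By the same induction, $w$ has these laws and this value of $\pi$ exactly when
$$w_{vj}=\pi_{vj}d_v\quad(v\in S\setminus Q),\qquad d_i\,p(t+1\mid i)=\sum_jw_{ij}\,p(t\mid j)\quad(i\in Q,\ t\ge0).\tag{6}$$
These equations are linear and homogeneous in $w$. Their solutions in $\mathcal W$ form a convex open subset of an affine space, which is compact only if it has at most one point. This proves the following elementary fact.

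**Proposition 4.** *On any fibre, the level sets of $\pi$ are convex. In particular, fibres are convex when $k=0$, and every compact fibre embeds in $\mathbb R^k$.*

Convexity uses the freedom of the weights. With tied log-linear parameters, monomials can be written directly into the edge weights. Our constructions make no use of this.

### 4.2 Universality

We consider two regimes.

- **(A)** Exactly one vertex of $S$ is not a seed.
- **(B)** There is exactly one seed, and all vertices have at most $\Delta$ neighbours, where $\Delta$ is a sufficiently large absolute constant.

**Theorem 5.** *Let $f:\mathbb R^m\to\mathbb R^l$ be polynomial, and suppose that $X=\{x\in\mathbb R_{>0}^m:f(x)=0\}$ is compact. In each regime there are a marked odd cycle and laws at the seeds with the following properties.*

*(i) There is an isomorphism $x\mapsto w(x)$ from $X$ onto the fibre.*

*(ii) We have $\dim\ker F_Q(w(x))=\dim\ker Df(x)$. Moreover, $\dim\ker F_Q\ge m-l$ throughout $\mathcal W$.*

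*(iii) In regime (A), there are seeds $h_1,\dots,h_m$ such that $\beta_L(h_a)=c_{a,L}\,x_a$ at $w(x)$ for every $L\ge2|S|$, with constants $c_{a,L}>0$.*

Every compact real algebraic set can be translated into the positive orthant, so every such set is isomorphic to a fibre. By Proposition 4, the degree of the missing seed in regime (A) cannot be bounded.

A manifold is *stably parallelizable* if its tangent bundle becomes trivial after adding a trivial bundle.

**Corollary 6.** *In either regime, a closed connected smooth manifold is diffeomorphic to a null leaf of some graph if and only if it is stably parallelizable. The condition is necessary for every seed set.*

For example, all spheres and closed orientable surfaces are null leaves. The real projective plane is a fibre but never a null leaf.

### 4.3 Complexity of fitting and identification

In the problem FIT, the input consists of $G$, $o$, $Q$ and rational numbers $p(t\mid i)$ for $i\in Q$ and $1\le t\le2|S|$. The question is whether some positive weights produce these probabilities.

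**Theorem 7.**

*(i) FIT is solvable in polynomial time at defect zero.*

*(ii) For each fixed $k\ge1$, FIT is NP-complete on instances of defect at most $k$. It is NP-hard when the only missing seed has degree two.*

*(iii) FIT is $\exists\mathbb R$-complete in each of the regimes (A) and (B).*

*(iv) In each regime, it is $\exists\mathbb R$-complete to decide whether the fibre through a given rational $w\in\mathcal W$ contains another point. This remains true when $F_Q(w)$ is positive definite.*

**Interpretation.**

- *Identifiability.* Nonsingular Fisher information gives local uniqueness. By Theorem 7(iv), it does not make global uniqueness easier to decide.
- *Sensitivity.* Take $X$ to be a circle in Theorem 5(iii). Two betweenness scores move around an ellipse while every observed law stays fixed. No finite multiple of the Fisher norm bounds their first-order change.

## 5 Illustrative Example: A Convex Fibre and a Two-Point Fibre

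Two graphs that can be solved by hand show both kinds of behaviour.

**A star with all seeds.** Join $q$ to $o$ and to two leaves $a,b$. On $\mathcal W$ the laws depend only on $w_{qo}$, and they determine it. Each nonempty fibre is a segment $w_{qa}+w_{qb}=\text{const}$, as Proposition 4 predicts. In the parameters of [8] it reads $e^{\theta_{qa}}+e^{\theta_{qb}}=c\,e^{\theta_{qo}}$. Thus, even with all seeds, the leaves are affine in $w$ and need not be affine in $\theta$.

**A cycle with one seed.** Take $n=38$ and the marks $2,4,10,22,26,36$. Divide the six rows into pairs $K_1,K_2,K_3$, and use three columns with supports $K_j\cup K_{j+1}$, indices modulo three. The graph has 82 vertices and 91 edges. Set the off-diagonal entries of $W$ to $5/2$ within each pair and to $1$ between different pairs.

The equations between pairs force column $j$ to equal $\sqrt{\tau_j}$ on $K_j$ and $1/\sqrt{\tau_j}$ on $K_{j+1}$, for some $\tau_j>0$. The remaining equations are
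$$\tau_{j+1}=\frac52-\frac1{\tau_j}.$$
This map multiplies $(\tau-2)/(\tau-\frac12)$ by $1/4$. Hence either all $\tau_j$ equal $2$ or all equal $1/2$. At both solutions, the linearized equations $d\tau_{j+1}=d\tau_j/\tau_j^2$ force $d\tau=0$.

By Proposition 2, there is a law produced by exactly two points of $\mathcal W$. At both points, the Fisher form of the single seed has full rank $90$.

## 6 Conclusion and Discussion

The convex description of hitting-time fibres holds at defect zero and cannot be extended to seed sets that omit one arbitrary vertex. Beyond that point, compact fibres can be any compact real algebraic sets, and stable parallelizability is the only restriction on compact null leaves. The computational threshold lies exactly between defects zero and one.

**Limitations and scope.** The results concern exact laws and specially built graphs. The coupling $\delta$ is exponentially small, although it has polynomial bit length. We therefore claim no hardness for generic weights or for fitting to inverse-polynomial accuracy. We have not optimized the degree bound $\Delta$, classified noncompact leaves, or treated planar graphs.

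## References

1. M. Abrahamsen, A. Adamaszek, T. Miltzow. The art gallery problem is ∃ℝ-complete. *STOC* 2018. arXiv:1704.06969.
2. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
3. C. de Boor, G. H. Golub. The numerically stable reconstruction of a Jacobi matrix from spectral data. *Linear Algebra Appl.* 21, 1978.
4. J. Boyer, J. J. Garzella, F. Guevara Vasquez. On the solvability of the discrete conductivity and Schrödinger inverse problems. arXiv:1510.02848.
5. J. Callut, K. Françoisse, M. Saerens, P. Dupont. Semi-supervised classification from discriminative random walks. *ECML PKDD* 2008.
6. E. B. Curtis, D. Ingerman, J. A. Morrow. Circular planar graphs and resistor networks. *Linear Algebra Appl.* 283, 1998.
7. S. Junges, J.-P. Katoen, G. A. Pérez, T. Winkler. The complexity of reachability in parametric Markov decision processes. *J. Comput. System Sci.* 119, 2021.
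8. M. Kimura. Information geometry of absorbing Markov-chain and discriminative random walks. arXiv:2602.08185.
9. T. Matsui. NP-hardness of linear multiplicative programming and related problems. *J. Global Optim.* 9, 1996.
10. N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry: Rohlin Seminar*, Springer, 1988.
11. P. M. Pardalos, S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.* 1, 1991.
12. O. Radulescu, D. Grigoriev, M. Seiss, M. Douaihy, M. Lagha, E. Bertrand. Identifying Markov chain models from time-to-event data: an algebraic approach. arXiv:2311.03593.
13. H. Seifert. Algebraische Approximation von Mannigfaltigkeiten. *Math. Z.* 41, 1936.
14. Y. Shitov. A universality theorem for nonnegative matrix factorizations. arXiv:1606.09068.
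15. M. Zubia, N. Jansen. On the computational complexity of hidden Markov model identification. arXiv:2610.09104.

## Appendix A Technical Details

### A.1 Proof for Lemma 1

Put $\varepsilon=\|A_*-A_0\|$. Write $x\lesssim y$ if $x\le2^{n^{C'}}y$ for an absolute constant $C'$. We use this notation a bounded number of times and choose $C$ last. Since $\|A_0\|\le4$, we have $\|A_*\|\le5$ and
$$\|A_*^t-A_0^t\|\lesssim\varepsilon\qquad(t\le2n+1).\tag{7}$$
The matrix with columns $e_0,A_0e_0,\dots,A_0^ne_0$ is triangular with unit diagonal and has entries at most $4^n$. By (7), replacing $A_0$ by $A_*$ changes its determinant by $\lesssim\varepsilon$. This proves (i).

**Step 1: the differential at $A_0$ is injective.** Write $\lambda=2+2\cos\varphi$. Let $U_s=\sin((s+1)\varphi)/\sin\varphi$, which is a monic polynomial of degree $s$ in $\lambda$. Cramer's rule gives
$$(\lambda-A_0)^{-1}_{0i}=\frac{U_{n-i}}{U_{n+1}},\qquad(\lambda-A_0)^{-1}_{jn}=\frac{U_j}{U_{n+1}}.$$
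Suppose that $(\dot A,\dot\kappa)\in\ker D\Phi(A_0,1)$. The corresponding derivatives of $(\lambda-A)^{-1}_{00}$ and $\kappa(\lambda-A)^{-1}_{0n}$ are $O(\lambda^{-2n-3})$ at infinity. They are polynomials divided by $U_{n+1}^2$, which has degree $2n+2$, so they vanish. Thus
$$\sum_{i,j}\dot A_{ij}U_{n-i}U_{n-j}=0,\qquad\sum_{i,j}\dot A_{ij}U_{n-i}U_j+\dot\kappa\,U_{n+1}=0.\tag{8}$$
Multiplying the second identity by $2\sin^2\varphi$ gives
$$\sum_{i,j}\dot A_{ij}\bigl[\cos((n-i-j)\varphi)-\cos((n+2+j-i)\varphi)\bigr]+\dot\kappa\bigl[\cos((n+1)\varphi)-\cos((n+3)\varphi)\bigr]=0.$$
For $s\ge2$, the coefficient at frequency $n+2+s$ is $-\sum_{j-i=s}\dot A_{ij}$. At most one chord has length $s$. Hence all chord entries vanish, and $\dot A$ is tridiagonal.

The first identity in (8) now involves only the polynomials $U_{n-i}^2$ and $U_{n-i}U_{n-i-1}$, whose degrees are distinct. Therefore $\dot A=0$, and then $\dot\kappa=0$.

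**Step 2: local injectivity.** In entry coordinates, $D=D\Phi(A_0,1)$ is an integer matrix of polynomial size with $\|D\|\lesssim1$. By Step 1, $\det(D^\top D)\ge1$. Its least singular value $s_0$ therefore satisfies $1/s_0\lesssim1$.

The second derivatives of $\Phi$ are $\lesssim1$ on the unit ball about $(A_0,1)$. So there is a ball $\mathcal B$ about this point, of radius $\rho$ with $1/\rho\lesssim1$, on which $\|D\Phi-D\|\le s_0/2$. On $\mathcal B$ the differential is injective, and integration along segments shows that $\Phi$ is injective. This proves (iii). For (ii), it remains to show that $(A,\kappa)\in\mathcal B$.

**Step 3: an a priori bound.** The sequences $(A^te_0)_t$ and $(A_*^te_0)_t$ have the same Gram matrix. By (i), an orthogonal matrix $O$ maps the second sequence to the first, and $A=OA_*O^\top$. In particular, $\|A\|\le5$. Also
$$\langle A^te_0,\kappa e_n\rangle=\langle A_*^te_0,e_n\rangle=\langle A^te_0,Oe_n\rangle$$
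for all $t$. Hence $\kappa e_n=Oe_n$, and $\kappa=1$.

**Step 4: the chords are small.** Call $0,1,\dots,n$ the *main path*. Each of its edges has an endpoint other than $0$ and $n$ that has degree two in $\Gamma$. It is therefore the only Hamiltonian path from $0$ to $n$.

Give each walk the product of its entries of $A$ as weight, allowing steps that stay in place. By (7),
$$(A^t)_{0n}\lesssim\varepsilon\quad(t<n),\qquad|(A^n)_{0n}-1|\lesssim\varepsilon.$$
Since $A$ is nonnegative, every path from $0$ to $n$ with fewer than $n$ edges has weight $\lesssim\varepsilon$. Any $n$-step walk from $0$ to $n$ other than the main path repeats a vertex. Erasing its loops leaves such a shorter path, and the erased steps contribute a factor of at most $5^n$. There are at most $(n+1)^n$ walks, so these walks have total weight $\lesssim\varepsilon$.

The main path consequently has weight at least $1/2$. The product over any subset of its edges is then at least $5^{-n}/2$. For a chord $i<j$, the path $0,\dots,i,j,\dots,n$ has fewer than $n$ edges. It follows that $A_{ij}\lesssim\varepsilon$.

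**Step 5: the tridiagonal part is close to $A_0$.** Let $J$ be the tridiagonal part of $A$. By Step 4 and (7),
$$|(J^t)_{00}-(A_0^t)_{00}|\lesssim\varepsilon\qquad(t\le2n+1).$$
We apply the classical recovery of a Jacobi matrix from its moments. Put $y_{2i+1}=J_{ii}$ and $y_{2i}=J_{i-1,i}^2$, so that all $y_t\in[0,25]$. Counting closed walks gives
$$(J^t)_{00}=y_t\prod_{2\le2i<t}y_{2i}+g_t(y_1,\dots,y_{t-1}).$$
Here $g_t$ has degree at most $t$ and nonnegative coefficients summing to at most $3^t$.

Let $y_t^0$ be the values for $A_0$, at which the displayed product equals one. Subtracting the two identities yields
$$|y_t-y_t^0|\le|(J^t)_{00}-(A_0^t)_{00}|+2^{O(n)}\max_{s<t}|y_s-y_s^0|.$$
Over $2n+1$ steps the errors grow by a factor $2^{O(n^2)}$. Since $J_{i-1,i}\ge0$, we also have $|J_{i-1,i}-1|\le|y_{2i}-1|$. Hence $\|A-A_0\|\lesssim\varepsilon$. For large $C$, both $(A,1)$ and $(A_*,1)$ lie in $\mathcal B$, and (ii) follows. ∎

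### A.2 Proof for Proposition 2

A hat denotes moving row index $a$ to site $\mu_a$ and filling with zeros. For a square matrix, this is done in both indices. Put $A_*=A_0+\delta\widehat W$, with $\delta$ small enough for Lemma 1. In type I, require also that every solution satisfies
$$\delta\max_a(YY^\top)_{aa}<\frac4{(n+2)^2}\le\lambda_{\min}(A_0).\tag{9}$$

Define target laws at the sites by (3) and (4) at $(A,\omega)=(A_*,1/2)$. They are probability laws because $A_*$ is nonnegative and irreducible with $\|A_*\|\le5$.

The law at $0$ determines $\kappa_0=p(1\mid0)$, the numbers $(A^t)_{00}$, and the numbers $\kappa_1(A^t)_{0n}$. Apply Lemma 1 with $\kappa$ equal to the ratio of $\kappa_1$ to its target value. It shows that the law at $0$ equals its target exactly when
$$A=A_*,\qquad\omega=1/2.\tag{10}$$
At such a point, Lemma 1(iii) shows that a tangent vector annihilates this law exactly when $dA=0$ and $d\omega=0$.

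Write $B=(\Lambda,\sqrt\delta\,\widehat Y)$, where $\Lambda$ consists of the columns $s_1,\dots,s_{n+1}$. This matrix is lower bidiagonal with positive entries on both diagonals. By Cholesky factorization, $\Lambda\mapsto\Lambda\Lambda^\top$ is a diffeomorphism onto the positive definite tridiagonal matrices with positive adjacent entries. Products of two entries in one column of $\Lambda$ are rational functions of $\Lambda\Lambda^\top$.

**Type I.** No two marks are adjacent. So $A=A_*$ holds exactly when $Y$ solves the system and
$$\Lambda\Lambda^\top=A_0-\delta\operatorname{diag}(\widehat Y\widehat Y^\top).$$
By (9), each solution $Y$ gives exactly one $\Lambda$. The resulting $B$ has $\|B\|^2=\|A_*\|<9$. This proves the bijection.

At any point of $\mathcal W$, the equation $dA=0$ says that $d(YY^\top)$ vanishes off the diagonal, and it determines $d\Lambda$ uniquely from $dY$. Such variations with $d\omega=0$ are always null, and they form a space of dimension at least the excess. On the fibre they are the only null vectors. This proves (ii) and (iii).

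**Type II.** A link $h\ne s_{n+1}$ moves to site $i$ with probability proportional to $B_{ih}\sigma_i$. Its law therefore depends only on $(A,\omega)$ and the ray spanned by column $h$ of $B$. The link $s_{n+1}$ moves to $o$ with probability
$$\frac{9\kappa_1}{9\kappa_1+\sigma_nB_{n,s_{n+1}}^2}\tag{11}$$
and otherwise moves to $n$.

Let $\Lambda_0$ be the Cholesky factor of $A_0$. Define the target laws at the links from (10) and the following data:

- the ray of $\widehat u_h$ for each $h\in H\setminus\{v\}$;
- the rays of the columns $s_1,\dots,s_n$ of $\Lambda_0$;
- the value $B_{n,s_{n+1}}=(\Lambda_0)_{n,s_{n+1}}$.

Under (10), the laws at the sites are linearly independent, by (3) and Lemma 1(i). The law at a link is thus an injective linear function of its transition probabilities. It determines the ray of its column, or the entry in (11). The same holds for first-order variations with $dA=0$ and $d\omega=0$.

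For $i\le n$, the product of the two entries in column $s_i$ is $A_{i-1,i}=1$. Together with the ray, this fixes the column. Hence the fibre is given by
$$\omega=\tfrac12,\qquad\Lambda=\Lambda_0,\qquad Y_{\cdot h}=\sqrt{\tau_h}\,u_h\ \ (h\ne v),\qquad YY^\top=W.$$
Every solution again has $\|B\|<3$. On the fibre, $\ker F_Q$ is given by the linearization of these conditions. This proves the bijection and (ii).

At an arbitrary point of $\mathcal W$, vary only column $v$ and the scales of the other columns of $Y$, subject to $d(YY^\top)=0$. These variations are null. There is one linear condition per covered position $a\le c$, which proves (iii).

**Rationality and size.** On the fibre, $\kappa_0$, $\kappa_1$ and the values $\sigma_i$ at the sites are constant. For a link $h$,
$$\sigma_h=\tfrac13\sum_iB_{ih}\sigma_i+r_h,\tag{12}$$
where $r_h=0$ except that $r_{s_{n+1}}=3\kappa_1/B_{n,s_{n+1}}$. Substitution in (5) makes $w$ rational in the products $B_{ih}B_{jh}$, and hence in the products $Y_{ah}Y_{ch}$. Conversely,
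$$B_{ih}B_{jh}=\frac{9\,w_{ih}w_{jh}}{\sigma_i\sigma_jd_h}.$$
All denominators are positive.

The target generating functions have denominator $\det(I-z^2A_*/9)$ and numerators of degree at most $2n+3\le|S|$. For rational data, $\delta$ can be chosen with polynomial bit length. All the computations then reduce to rational linear algebra of polynomial size. ∎

### A.3 Proof for Lemma 3

We use the operations of Section 2.3. The constants $R_0,R_1,\dots$ are chosen successively, each large enough that the new unknowns are at least one on every solution. Given a rational bound on the solutions, the construction takes polynomial time.

**(i)** Let $b$ have $j$ entries. Adjoin unknowns $z_{ac}=z_{ca}$, for $1\le a\le c\le j$, through
$$b_ab_c+z_{ac}=R_0\quad(a<c),\qquad b_a^2-\sum_{c=1}^jz_{ac}=-R_1.\tag{13}$$
Adjoin further unknowns $\bar z_{ac}$ through
$$z_{ac}+\bar z_{ac}=R_2.\tag{14}$$
The products $b_ab_c$ and the $\bar z_{ac}$ are related by an invertible affine map. Rewrite the original equations as linear equations in the original scalars and the $\bar z_{ac}$.

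For each of these scalars $z$, adjoin $z'$ with $z+z'=R_3$. Substitute $R_3-z'$ wherever $z$ has a negative coefficient. Every equation $e$ other than (13) now has the form
$$\sum_z\alpha_{ez}z=\gamma_e,\qquad\alpha_{ez}\ge0.\tag{15}$$
A negative $\gamma_e$ may be replaced by zero, since there is no positive solution in either case. Among these equations, $z_{ac}$ occurs only in (14).

Take one row for each entry of $b$, and two rows $e',e''$ for each equation (15). Let $I_v$ be the set of rows of $b$. To each scalar $z$ assign a vector $u_z$ with the following nonzero entries:

- the value $1$ in rows $a$ and $c$, if $z=z_{ac}$;
- the values $\alpha_{ez}$ in row $e'$ and $1$ in row $e''$, whenever $\alpha_{ez}>0$.

In $bb^\top+\sum_zz\,u_zu_z^\top$, the entry at $(a,c)$ with $a<c$ in $I_v$ is the left side of the first equation in (13). The entry at $(e',e'')$ is the left side of (15). Give $W$ the corresponding right sides.

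For every other covered off-diagonal position, add a slack scalar whose vector is the indicator of those two rows, and set that entry of $W$ to $R_4$. This changes no other off-diagonal entry.

A row $a\in I_v$ meets exactly $2j$ slack columns. For each $c$, two of them come from the rows of equation (14), and both have coefficient $R_4-z_{ac}$. The diagonal entry in row $a$ is therefore
$$b_a^2+\sum_c\bigl(z_{ac}+2(R_4-z_{ac})\bigr)=b_a^2-\sum_cz_{ac}+2jR_4.$$
Taking $R_4\ge R_1$ and $W_{aa}=2jR_4-R_1$ reproduces the second equation in (13).

Finally, for each row outside $I_v$, add a slack scalar whose vector is the indicator of that row, and set the diagonal entry of $W$ to $R_5$. Each slack has added one unknown and one equation that determines it. The result is the required type II system.

**(ii)** Repeat the construction with one column for each vector $b^1,b^2,\dots$. Use $z_{ac}$ only for distinct entries of the same vector. Omit the $z_{aa}$, the diagonal equations and the diagonal slacks. We obtain the covered off-diagonal entries of
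$$\sum_ib^i(b^i)^\top+\sum_h\tau_hu_hu_h^\top=W.$$

It remains to force the directions $u_h$. Give each such column a private row $h^*$, let all its positive entries be unknown, and impose
$$Y_{ah}Y_{h^*h}=u_h(a)\qquad(a\in\operatorname{supp}u_h).$$
These are the equations at the newly covered positions. They have independent gradients, and their solutions form the curve
$$Y_{ah}=\sqrt{\tau_h}\,u_h(a),\qquad Y_{h^*h}=1/\sqrt{\tau_h}.$$
So solutions, nullity and excess are preserved. Products within this column are rational in $\tau_h$, and $\tau_h=Y_{h^*h}^{-2}$.

Compactness bounds each $\tau_h$ above and away from zero, so the solutions $Y$ are bounded. Under the sparsity hypothesis, each stage keeps the numbers of entries per row and per column bounded. ∎

### A.4 Proof for Theorem 5

Write $f_i=f_i^+-f_i^-$, where both polynomials have nonnegative coefficients and positive constant terms. Evaluate them by adjoining one unknown for each positive constant, sum and product. Replace $f_i=0$ by equality of the two outputs. Add a dummy product if there is none.

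Next replace repeated occurrences of an unknown by a chain of equal copies. Each equation now has at most three unknowns, and each unknown occurs at most three times.

For each equation $zz'=z''$, adjoin a vector $b\in\mathbb R_{>0}^5$ with
$$b_1b_2=b_1b_3=b_2b_3=1,\qquad b_1b_4=z,\qquad b_1b_5=z'.$$
These equations force $b=(1,1,1,z,z')$, and their Jacobian in $b$ is invertible. Substitute to replace $zz'=z''$ by $b_4b_5=z''$.

We now have a sparse product system without squares. Its solution set is isomorphic to $X$, its excess is $m-l$, and its nullity at the point over $x$ is $\dim\ker Df(x)$. For regime (B), apply Lemma 3(ii). For regime (A), concatenate all the vectors into one and apply Lemma 3(i). In both cases, Proposition 2 gives (i) and (ii).

For (iii), let $h_a$ be the column with $\tau_{h_a}=x_a$. By (12), $d_{h_a}=\sigma_{h_a}^2$ is a positive constant times $x_a$. The laws at $h_a$, $0$ and $s_{n+1}$ are constant on the fibre. By (5), so are the weights of the two edges at $o$. Formula (2) gives the claim. The constant is positive because $h_a$ is within distance $|S|$ of $o$. ∎

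### A.5 Proof for Corollary 6

**Necessity.** Let $\Sigma$ be a null leaf. By the constant rank theorem, the image of $D\Psi$ is locally constant along $\Sigma$, and hence constant. Thus $D\Psi$ trivializes the normal bundle of $\Sigma$. Since $\mathcal W$ is open in an affine space, $\Sigma$ is stably parallelizable.

**Sufficiency.** We use Seifert's approximation argument [13]. A closed stably parallelizable manifold $\Sigma$ embeds in some Euclidean space with trivial normal bundle. It is then the regular zero set of a smooth map defined near a compact tubular neighbourhood. Let $g$ be a sufficiently close $C^1$ polynomial approximation to this map. Then $g^{-1}(0)$ has a component diffeomorphic to $\Sigma$ along which $Dg$ is surjective.

Adjoin an unknown $y$ and the equation $|x|^2+y^2=R^2$, with this component inside the open ball of radius $R$. Translate into the positive orthant. We obtain a polynomial map $f:\mathbb R^m\to\mathbb R^l$ with compact zero set. That set has a component diffeomorphic to $\Sigma$ along which $Df$ is surjective.

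Apply Theorem 5. The image of this component is a component of the fibre and is diffeomorphic to $\Sigma$. Along it, $\dim\ker F_Q=m-l$, which is the least value on $\mathcal W$. By semicontinuity, the rank is constant on a neighbourhood. The component is therefore a null leaf. ∎

### A.6 Proof for Theorem 7

**(i)** At defect zero, the equations (6) for $t<2|S|$ form a rational linear system. By homogeneity, $w>0$ can be replaced by $w\ge1$. This is a linear program.

**(ii) Membership in NP.** For fixed $k$, the coefficients of (6) with $t<2|S|$ are polynomials in $\pi\in\mathbb R^k$ that can be computed in polynomial time. If (6) has a solution $w\ge1$ for some $\pi$, that polyhedron has a vertex. Guess $|E|$ linearly independent constraints that are tight there.

By Cramer's rule, it remains to decide polynomially many sign conditions in $\pi$, of polynomial degree and bit length. For a fixed number of real variables this takes polynomial time [2, Chapter 13].

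**(ii) Hardness.** We reduce from SUBSET SUM, which asks whether $\sum_{i=1}^ma_ix_i=a_0$ has a binary solution, for given positive integers $a_i$. The idea of enforcing integrality with one quadratic condition and rapidly growing coefficients comes from [9, 11]. Put
$$\varepsilon=\frac1{2(81^m+1)\sum_{i\ge1}a_i},\qquad\xi=\sum_i9^ix_i,\qquad\eta=\sum_i81^ix_i+2\sum_{j<i}9^{i+j}y_{ij}.$$
Impose
$$-\varepsilon<x_i<1+\varepsilon,\qquad\max\{0,x_i+x_j-1\}-\varepsilon<y_{ij}<2,\qquad\sum_ia_ix_i=a_0,$$
$$b_1^2=1,\qquad b_1b_2=1+\xi,\qquad b_2^2=1+2\xi+\eta.$$
After shifting the variables and adding positive slacks, this is a bounded product system with one vector $b\in\mathbb R_{>0}^2$. A binary solution extends to it by $y_{ij}=x_ix_j$ and $b=(1,1+\xi)$.

Conversely, every solution has $\eta=\xi^2$. Let $\bar x_i$ be the point of $[0,1]$ nearest to $x_i$, and put $\rho_i=\min\{\bar x_i,1-\bar x_i\}$. We have
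$$\bar x_i\bar x_j-\max\{0,\bar x_i+\bar x_j-1\}=\min\{\bar x_i\bar x_j,(1-\bar x_i)(1-\bar x_j)\}\le\rho_i.$$
It follows that $y_{ij}-x_ix_j\ge-\rho_i-6\varepsilon$. Also $x_i-x_i^2\ge\rho_i/2-2\varepsilon$. Using $\sum_{j<i}9^j\le9^i/8$ and $(\sum_i9^i)^2\le2\cdot81^m$, we get
$$0=\eta-\xi^2\ge\frac14\sum_i81^i\rho_i-12\cdot81^m\varepsilon.$$
Hence each $x_i$ is within $(81^m+1)\varepsilon$ of a bit. Rounding changes $\sum_ia_ix_i$ by at most $1/2$, so the rounded vector solves the instance.

Lemma 3(i) and Proposition 2 now give an equivalent instance of FIT whose only missing seed has degree two. Matching $2|S|$ probabilities is equivalent to matching the whole laws, by the degree bound in Proposition 2.

**(iii)** Recursion (1), with the weights and probabilities as unknowns, shows membership in $\exists\mathbb R$.

For hardness, start with an instance of the problem in Section 2.3. For each variable $x$, add a variable $x'$ and the equation
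$$(x-\tfrac54)^2+(x'-\tfrac54)^2=\tfrac9{16}.$$
This gives a system $f=0$ whose zero set $X$ lies in a cube $[1/2,2]^m$. It is nonempty exactly when the instance is solvable.

Every equation has constant size. The unknowns introduced in A.4 therefore lie between positive absolute constants, and those introduced as scalars in A.3 are at least one and have explicit upper bounds. So the construction of Theorem 5 runs in polynomial time in both regimes. Its fibre is nonempty exactly when $X$ is.

**(iv)** Membership follows as in (iii), with the added condition that the unknown weighting differs from $w$. For hardness, take $f$ from (iii), add a variable $s$, and use the system
$$(s-1)(s-2)=0,\qquad(s-1)f(x)=0,\qquad(s-2)(x_a-1)=0\quad(1\le a\le m).$$
Its solution set is the disjoint union of $X\times\{2\}$ and the point with all coordinates equal to one. The Jacobian is injective at that point.

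Let $w$ be the weighting that Theorem 5 assigns to this point. By Proposition 2, it is rational and computable in polynomial time. The form $F_Q(w)$ is positive definite, and the fibre through $w$ has a second point exactly when $X\ne\varnothing$. ∎
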